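# Predicting the error rates of normal discriminant analysis from a training set too small to learn the rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ normal classes in dimension $d$, with unknown means and unknown, unrelated, nonsingular covariance matrices, and $n$ training vectors from each. For two classes we show that the minimax rate for estimating the Bayes error is $\min\{1,(d/n)^{1/2}\}$. One explicit estimator attains this rate for all prior probabilities simultaneously. For each fixed $K\ge3$ the same rate holds up to a power of $\log(n/d)$. In contrast, there are well separated pairs of classes for which no classifier is appreciably better than guessing until $n$ is of order $d^2$. For two equally likely classes, the same data also predict the expected error of the bias-corrected quadratic rule at any future training size $m\ge n$ per class, again with accuracy of order $(d/n)^{1/2}$.

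## Introduction and overview

A feature extraction method has been proposed for $K$ classes, and a small preliminary training set has been collected. Before paying for more labels one wants to know how low the error rate can become with these features, and how much training it will take to get there. Hjort (1986, Chapter 10) poses these questions. For normal classes with different covariance matrices he answers the first with an estimated distance $\omega$ and the empirical approximation $\Phi(-\omega/2)$ to the error rate, where $\Phi$ is the standard normal distribution function.

The obvious approaches are to compute the error rate of the fitted model, or to train a classifier and test it. Both need of order $d^2$ vectors, one for each unknown parameter. We show that the questions themselves can be answered from of order $d$ vectors. The classes are assumed normal throughout, but nothing is assumed about sparsity, condition numbers or separation.

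Section 1 writes the Bayes error as an integral of the affinity between the classes, taken at complex exponents. Section 2 estimates this affinity by a closed formula and bounds the error. Section 3 contains the main result. For two classes the Bayes error is estimated within $C(d/n)^{1/2}$, and for fixed $K\ge3$ logarithmic factors enter. In particular, of order $d/\eta^2$ observations determine the total variation distance between any two nonsingular normal distributions within $\eta$.

Section 4 shows that the two-class rate cannot be improved, and that learning to classify takes of order $d^2$ vectors in the worst case. Section 5 predicts the learning curve of the bias-corrected quadratic rule for two equally likely classes. Earlier work is discussed in the concluding remarks.

## 1. General considerations

### 1.A. The problem

Class $k$ has density $f_k=N_d(\mu_k,\Sigma_k)$, with $\Sigma_k$ positive definite and $\Lambda_k=\Sigma_k^{-1}$. Let $\theta$ denote the collection of these parameters. For prior probabilities $\pi=(\pi_1,\dots,\pi_K)$, the smallest possible error rate is the *Bayes error*
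$$\varepsilon(\pi)=1-\int\max_k\pi_kf_k(x)\,dx .\tag{1.1}$$
There are $n$ independent training vectors from each class, with mean $\hat\mu_k$ and centred sum of squares matrix $A_k$. Put
$$\delta=(d/n)^{1/2}.$$

Positive constants $c$ and $C$ depend on $K$ only, and may change from line to line. A prime means transposition without complex conjugation. We write $|\cdot|$ for modulus or Euclidean length, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|X\|_p=(E|X|^p)^{1/p}$ for a random variable.

### 1.B. Error rates and complex affinities

Let $s=a+it\in\mathbb C^K$, with $a_k>0$, $\sum a_k=1$ and $\sum t_k=0$. Define
$$H(s)=\int\prod_kf_k(x)^{s_k}dx,\qquad D=-\log|H(s)|,\qquad \kappa=\max_k|s_k|/a_k .$$
Then $\kappa\ge1$, and $D\ge0$ by Hölder's inequality. For two classes $H(\frac12,\frac12)$ is the usual affinity, and Hjort's distance is given by $\omega^2=-8\log H(\frac12,\frac12)$.

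Put $M=\sum s_k\Lambda_k$, let $T_k$ be the $d\times(d+1)$ matrix $(I,\mu_k)$, and introduce the polynomials
$$G_0(s)=\det M,\qquad G_1(s)=\det\sum_ks_kT_k'\Lambda_kT_k .$$
Gaussian integration gives
$$H(s)=\exp\Big[-\tfrac12\Big\{\sum_ks_k\log\det\Sigma_k+\log G_0(s)+Q\Big\}\Big],\qquad Q=G_1(s)/G_0(s).\tag{1.2}$$
The logarithm of $G_0$ is continued along the path $a+iut$, $0\le u\le1$, from its real value at $u=0$.

With $x_s=M^{-1}\sum s_k\Lambda_k\mu_k$, the Schur complement formula gives $Q=\sum s_k(\mu_k-x_s)'\Lambda_k(\mu_k-x_s)$. Since $\sum s_k\Lambda_k(\mu_k-x_s)=0$, the first $x_s$ may be replaced by its complex conjugate. Hence
$$Q=\sum_ks_k|\Sigma_k^{-1/2}(\mu_k-x_s)|^2,\qquad 0\le\operatorname{Re}Q\le2D.\tag{1.3}$$
The last inequality holds because $D-\frac12\operatorname{Re}Q$ is the value of $D$ when all means are zero.

Now take $a_k=1/K$, and let $dt=dt_1\cdots dt_{K-1}$. For $0<\delta\le1$,
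$$\int\min(1,\kappa\delta)\prod_k|s_k|^{-1}dt\le C\delta\log^{K-1}(e/\delta).\tag{1.4}$$
To see this, suppose by symmetry that $u=|t_1|$ is the largest of the $|t_k|$ and $|t_2|$ the next, so that $|t_2|\ge u/(K-1)$. Integrating out $t_3,\dots,t_K$ leaves at most
$$C\int_0^\infty\min\{1,\delta(1+u)\}(1+u)^{-2}\log^{K-2}(e+u)\,du,$$
which gives (1.4). In particular $\prod s_k^{-1}$ is integrable.

Writing a minimum as $\int_0^\infty 1\{\text{all arguments exceed }w\}\,dw$, one finds
$$\int_{(0,\infty)^{K-1}}\min(y_1,\dots,y_{K-1},1)\prod_{k<K}y_k^{-s_k-1}dy=\prod_{k\le K}s_k^{-1}.$$
Fourier inversion and homogeneity then give
$$\min_ky_k=(2\pi)^{1-K}\int\prod_k(y_k^{s_k}/s_k)\,dt.$$
Express the maximum in (1.1) through minima, by inclusion and exclusion. The result is
$$\varepsilon(\pi)=\sum_{|\mathcal I|\ge2}(-1)^{|\mathcal I|}(2\pi)^{1-|\mathcal I|}\int H_{\mathcal I}(s)\prod_{k\in\mathcal I}\frac{\pi_k^{s_k}}{s_k}\,dt.\tag{1.5}$$
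Here $H_{\mathcal I}$ is formed from the classes in the subset $\mathcal I$, with $a_k=1/|\mathcal I|$.

## 2. Estimating the affinities

### 2.A. The estimator

For a polynomial $G(s)=\sum_\alpha c_\alpha s_1^{\alpha_1}\cdots s_K^{\alpha_K}$, let $G^*$ be the polynomial obtained by multiplying each $c_\alpha$ by
$$\prod_k(n-d)(n-d+1)\cdots(n-d+\alpha_k-1).$$
With $\hat T_k=(I,\hat\mu_k)$, define
$$\hat G_0=\Big\{\det\sum_ks_kA_k^{-1}\Big\}^*,\qquad \hat G_1=\Big\{\det\sum_ks_k\hat T_k'A_k^{-1}\hat T_k\Big\}^*,\qquad V_k=\frac{\det A_k}{(n-1)\cdots(n-d)} .$$
The estimator copies (1.2):
$$\tilde H(s)=\exp\Big[-\tfrac12\Big\{\sum_ks_k\log V_k+\log\hat G_0(s)+\hat Q\Big\}\Big],\qquad\hat Q=\hat G_1(s)/\hat G_0(s).\tag{2.1}$$
The logarithm is continued along the same path as before. Let $\hat H(s)$ be the point of the closed unit disc nearest to $\tilde H(s)$.

We put $\hat H(s)=0$ if $\hat G_0(a)\le0$, if $\hat G_0$ vanishes on the path, or if $\kappa\delta>c_0$. Here $c_0=c_0(K)\le\frac12$ is a small constant, fixed in 2.C. Thus (2.1) is used only when $n\ge4d$.

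**Remark 1.** The plug-in estimator would use the factor $(n-1)^{\alpha_k}$ in place of the rising product. For two classes, the coefficients of $\det(s_1A_1^{-1}+s_2A_2^{-1})$ are $\det A_1^{-1}$ times the elementary symmetric functions of the eigenvalues of $A_1A_2^{-1}$. In general, all coefficients can be found by interpolation from $O(d^K)$ determinants.

### 2.B. Unbiased estimation of determinants

Put $\nu=n-1$ and $(\nu)_j=\nu(\nu-1)\cdots(\nu-j+1)$. We may write $A_k=\sum_{i\le\nu}x_{ki}x_{ki}'$, where the $x_{ki}$ are independent $N_d(0,\Sigma_k)$ and independent of the $\hat\mu_k$.

Let $F$ be a polynomial in $\Sigma_1,\dots,\Sigma_K$, of degree at most $d$ in each. Its *U-statistic* $\hat F$ is formed as follows. Split $F$ into parts homogeneous of degree $j_k$ in $\Sigma_k$. Write each part as a multilinear form, symmetric within classes, and average the form over distinct matrices $x_{ki}x_{ki}'$. Substituting $xx'=\Sigma+(xx'-\Sigma)$ gives the Hoeffding expansion
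$$\hat F=\sum_{S}\frac{\partial_SF}{\prod_k(\nu)_{|S_k|}} .\tag{2.2}$$
The sum is over all $S=(S_1,\dots,S_K)$ with $S_k\subset\{1,\dots,\nu\}$. The term $\partial_SF$ is the mixed derivative of $F$, at the true parameter, in the directions $x_{ki}x_{ki}'-\Sigma_k$, $i\in S_k$.

Apply this to
$$F_0=G_0\prod_k\det\Sigma_k,\qquad F_1=G_1\prod_k\det\Sigma_k,$$
where the $\hat\mu_k$ are inserted in $G_1$ and held fixed. Up to constant factors, each is the determinant of a matrix
$$\begin{pmatrix}\operatorname{diag}(\Sigma_k/s_k)&T\\T'&0\end{pmatrix},$$
where $T$ stacks $K$ identity matrices for $F_0$, and the $\hat T_k$ for $F_1$.

So $F_0$ and $F_1$ are polynomials, affine along every direction $xx'$. Their multilinear forms therefore vanish when some $xx'$ is repeated. It follows that the U-statistic of a homogeneous part is its value at $(A_1,\dots,A_K)$ divided by $\prod(\nu)_{j_k}$. The coefficient of $s^\alpha$ has degree $j_k=d-\alpha_k$. Consequently
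$$\hat F_0=\hat G_0\prod_kV_k,\qquad\hat F_1=\hat G_1\prod_kV_k,\tag{2.3}$$
and $V_k$ is the U-statistic of $\det\Sigma_k$.

To study such statistics, write the variable arguments as $\Sigma_k^{1/2}(I+Z_k)\Sigma_k^{1/2}$, and put $Z=\operatorname{diag}(Z_1,\dots,Z_K)$. For a complex $Kd\times Kd$ matrix $R$ with diagonal blocks $R_{kk}$, let $Y(R)$ be the U-statistic of the polynomial $\det(I+RZ)$. Let $W_{ki}$ have $\Sigma_k^{-1/2}x_{ki}x_{ki}'\Sigma_k^{-1/2}-I$ as its $k$th diagonal block and zeros elsewhere, and put $W=\nu^{-1}\sum_{k,i}W_{ki}$.

**Lemma 1.** *If $n\ge4d$ and $\|R\|\delta\le c$, then $Y(R)=1+\operatorname{tr}(RW)+Y_2(R)$, where*
$$\|\operatorname{tr}(RW)\|_2^2\le\frac2\nu\sum_k\|R_{kk}\|_F^2,\qquad\|Y_2(R)\|_2\le C(\|R\|\delta)^2 .$$
*In particular $\|Y(R)-1\|_2\le C\|R\|\delta$.*

**Proof.** For any complex matrix $B$ we have $E|\operatorname{tr}(BW_{ki})|^2\le2\|B_{kk}\|_F^2$. This gives the first bound.

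The mixed derivative of $\det(I+RZ)$ at zero, in $j$ directions $W_1,\dots,W_j$, is
$$j!\operatorname{tr}\{\mathcal A_jR^{\otimes j}(W_1\otimes\cdots\otimes W_j)\},$$
where $\mathcal A_j$ is the orthogonal projection on antisymmetric tensors. This projection has rank $\binom{Kd}j$. Applying the bound above to each of the $j$ independent factors shows that, when $\sum|S_k|=j$,
$$E|\partial_S\det(I+RZ)|^2\le2^j(j!)^2\binom{Kd}j\|R\|^{2j}\le j!\,(2Kd\|R\|^2)^j .$$

The terms of (2.2) are orthogonal, and $(\nu)_j\ge(\nu/e)^j$ for $j\le\nu$. The terms of total order $j$ therefore have combined second moment at most
$$\sum_{j_1+\dots+j_K=j}\frac{j!\,(2Kd\|R\|^2)^j}{\prod_kj_k!\,(\nu)_{j_k}}\le\Big(\frac{2eK^2d\|R\|^2}\nu\Big)^j .$$
Sum over $j\ge2$. ∎

### 2.C. Size of the estimation error

**Lemma 2.** *For all $\theta$ and $s$,*
$$E|\hat H(s)-H(s)|\le C\min(1,\kappa\delta).\tag{2.4}$$
*If $K=2$ and $a=(\frac12,\frac12)$, then also*
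$$E|\hat H(s)-H(s)|\le C(\kappa\delta)^2+C\kappa n^{-1/2}D^{1/2}e^{-D/4}.\tag{2.5}$$

**Proof.** Choose $c_0$ so small that Lemma 1 applies whenever $\kappa\delta\le c_0$ and $\|R\|\le9\kappa$. Since $|\hat H-H|\le2$, we may assume $\kappa\delta\le c_0$.

*Reduction to Lemma 1.* Let $B$ be the $Kd\times d$ matrix with blocks $s_k^{1/2}\Sigma_k^{-1/2}$, for any choice of the scalar square roots. Then $M=B'B$. Put
$$R=I-BM^{-1}B',$$
so that $R=R'=R^2$ and $RB=0$. Write
$$M=M_0^{1/2}(I+i\Gamma)M_0^{1/2},\qquad M_0=\sum_k a_k\Lambda_k,$$
where $\Gamma$ is real symmetric with $\|\Gamma\|\le\kappa$. Since $\|(I+i\Gamma)^{-1}\|\le1$ and $\|BM_0^{-1/2}\|^2\le\kappa$, we have $\|R\|\le1+\kappa$. This bound does not involve the conditioning of the $\Sigma_k$.

Under the perturbation $Z$, the matrix $M$ becomes $B'(I+Z)^{-1}B$. Hence
$$\frac{F_0(Z)}{F_0(0)}=\det(I+Z)\det\{I-BM^{-1}B'Z(I+Z)^{-1}\}=\det(I+RZ).$$
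Thus $\hat F_0/F_0(0)=Y(R)$. Similarly $Y_k=V_k/\det\Sigma_k$ equals $Y(P_k)$, where $P_k$ is the projection on the $k$th block.

*The branch of the logarithm.* Let $R(u)$ correspond to the exponent $a+iut$, now for complex $u$. The function $Y(R(u))=\hat F_0/F_0(0)$ is rational in $u$. If $|\operatorname{Im}u|\le|\operatorname{Re}u|$ or $|u|\le1/(2\kappa)$, then $|1+iu\gamma|\ge\frac12$ for every eigenvalue $\gamma$ of $\Gamma$. In this region the function is analytic, and
$$\|R(u)\|\le1+2(1+|u|\kappa).$$

For $u\in[0,1]$, the region contains the disc with centre $u$ and radius $(u+1/\kappa)/8$. On that disc Lemma 1 gives $\|Y-1\|_2\le C(1+u\kappa)\delta$. By Cauchy's formula, $\|dY(R(u))/du\|_2\le C\kappa\delta$. Integrating,
$$\Big\|\sup_{0\le u\le1}|Y(R(u))-1|\Big\|_2\le C\kappa\delta .$$

Let $\mathcal G$ be the event that this supremum, and every $|Y_k-1|$, is at most $\frac12$. Then $\Pr(\mathcal G^c)\le C(\kappa\delta)^2$. On $\mathcal G$ the estimator (2.1) is defined, and by (2.3) we have $\tilde H=He^\zeta$, where
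$$-2\zeta=\log Y(R)+\sum_k(s_k-1)\log Y_k+(\hat Q-Q)\tag{2.6}$$
with principal logarithms.

*The logarithmic terms.* Use $|\log(1+x)-x|\le|x|^2$ for $|x|\le\frac12$, together with Lemma 1. On $\mathcal G$ the logarithmic terms in (2.6) equal $\operatorname{tr}(R^0W)+\rho$, where
$$R^0=R+\sum_k(s_k-1)P_k,\qquad\|\rho1_{\mathcal G}\|_1\le C(\kappa\delta)^2,\qquad\|\rho1_{\mathcal G}\|_2\le C\kappa\delta .\tag{2.7}$$
Also $\|\operatorname{tr}(R^0W)\|_2\le C\kappa\delta$.

*Noise in the means.* Let $y$ have blocks $s_k^{1/2}\Sigma_k^{-1/2}\mu_k$, and put $v=Ry$. Then $Q=y'Ry$. The blocks of $v$ are $s_k^{1/2}\Sigma_k^{-1/2}(\mu_k-x_s)$, so (1.3) gives $|v|^2\le\kappa\operatorname{Re}Q\le2\kappa D$.

Let $\hat y$, $\hat v$ and $\tilde Q=\hat y'R\hat y$ be the same quantities with $\hat\mu_k$ in place of $\mu_k$. The blocks of $e=\hat y-y$ are $(s_k/n)^{1/2}$ times independent standard normal vectors, and $|s_k|\le\kappa$. From $\tilde Q-Q=2v'e+e'Re$ we get
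$$\|\tilde Q-Q\|_2\le C\{\kappa(D/n)^{1/2}+(\kappa\delta)^2\}.\tag{2.8}$$

*Covariance noise in the quadratic form.* Condition on the $\hat\mu_k$. Under a small perturbation $Z$, the form $\tilde Q$ becomes $\hat y'h$, where $h$ and some $x\in\mathbb C^d$ solve
$$(I+Z)h+Bx=\hat y,\qquad B'h=0.$$
Multiplying by $R$ gives $(I+RZ)h=\hat v$. The perturbed form is therefore $\tilde Q-\hat v'Z(I+RZ)^{-1}\hat v$. The rank-one determinant formula now yields, for $\lambda\ne0$, the polynomial identity
$$\frac{F_1(Z)-\tilde QF_0(Z)}{F_0(0)}=-\frac1\lambda\big[\det\{I+(R+\lambda\hat v\hat v')Z\}-\det(I+RZ)\big].$$
Taking U-statistics,
$$\hat Q-\tilde Q=-\frac{Y(R+\lambda\hat v\hat v')-Y(R)}{\lambda\,Y(R)} .$$

If $\hat v=0$ this difference is zero. Otherwise take $\lambda=\kappa/|\hat v|^2$. Then $1/\lambda\le\operatorname{Re}\tilde Q$, and $\lambda\hat v\hat v'$ has operator and Frobenius norm $\kappa$. By Lemma 1 the numerator has conditional $L^2$ norm at most $C\{\kappa n^{-1/2}+(\kappa\delta)^2\}$. On $\mathcal G$ we have $|Y(R)|\ge\frac12$. Combining this with (1.3) and (2.8),
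$$\|(\hat Q-Q)1_{\mathcal G}\|_2\le C\{\kappa n^{-1/2}(D^{1/2}+D)+(\kappa\delta)^2(1+D)\}.\tag{2.9}$$

*Proof of (2.4).* Equations (2.6), (2.7) and (2.9) give $\|\zeta1_{\mathcal G}\|_2\le C\kappa\delta(1+D)$. So the event $\mathcal G\cap\{|\zeta|\le1+D/2\}$ fails with probability at most $C(\kappa\delta)^2$. On this event
$$|\hat H-H|\le e^{-D}|\zeta|e^{|\zeta|}\le e^{1-D/2}|\zeta|.$$
Hence
$$E|\hat H-H|\le C(\kappa\delta)^2+Ce^{-D/2}\|\zeta1_{\mathcal G}\|_1,\tag{2.10}$$
which proves (2.4).

*Proof of (2.5).* Write $s=(\frac12+it,\frac12-it)$, with $t$ now a real number. After a linear change of coordinates,
$$\Lambda_1=\operatorname{diag}(1+\gamma_i/2),\qquad\Lambda_2=\operatorname{diag}(1-\gamma_i/2),\qquad|\gamma_i|<2.$$
This changes the blocks $R^0_{kk}$ only by real orthogonal conjugations. With $\beta_i=(\mu_{1i}-\mu_{2i})^2(1-\gamma_i^2/4)$, formula (1.2) gives
$$D(t)=\sum_i\Big\{-\tfrac14\log(1-\gamma_i^2/4)+\tfrac14\log(1+t^2\gamma_i^2)+\frac{\beta_i(\frac14+t^2)}{2(1+t^2\gamma_i^2)}\Big\}.\tag{2.11}$$

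The block $R^0_{kk}=s_k(I-\Lambda_kM^{-1})$ is diagonal, with entries $s_k(it\mp\frac12)\gamma_i/(1+it\gamma_i)$. Comparison with (2.11) shows that $\|R^0_{kk}\|_F^2\le4\kappa^2D$. By Lemma 1, $\|\operatorname{tr}(R^0W)\|_2\le C\kappa(D/n)^{1/2}$. Together with (2.7) and (2.9), this gives
$$\|\zeta1_{\mathcal G}\|_1\le C\{\kappa n^{-1/2}(D^{1/2}+D)+(\kappa\delta)^2(1+D)\}.\tag{2.12}$$
Insert this in (2.10). ∎

**Remark 2.** At $t=0$, (2.12) concerns Hjort's distance itself. When $d/n\to0$, the statistic $-8\log\tilde H(\frac12,\frac12)$ estimates $\omega^2$ with error
$$O_p\{(1+\omega^2)d/n+(\omega+\omega^2)n^{-1/2}\},$$
uniformly in $\theta$.

## 3. Estimating the Bayes error

### 3.A. The main result

Let $\hat\varepsilon(\pi)$ be the real part of (1.5), with each $H_{\mathcal I}$ replaced by its estimator $\hat H_{\mathcal I}$.

**Theorem 1.** *Let $n\ge d$. For all normal classes with nonsingular covariance matrices,*
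$$E\sup_\pi|\hat\varepsilon(\pi)-\varepsilon(\pi)|\le\begin{cases}C\,(d/n)^{1/2}&\text{if }K=2,\\ C\,(d/n)^{1/2}\log^{K-1}(en/d)&\text{if }K\ge3,\end{cases}$$
*where $C$ depends on $K$ only.*

**Proof.** Since $|\pi_k^{s_k}|\le1$, the second bound follows at once from (1.4), (1.5) and (2.4). For $K=2$ it suffices to show that
$$\int_{-\infty}^\infty\frac{E|\hat H(\frac12+it,\frac12-it)-H(\frac12+it,\frac12-it)|}{1+t^2}\,dt\le C\delta.\tag{3.1}$$
The range $|t|>1/\delta$ contributes at most $4\delta$. Elsewhere use (2.5), with $\kappa\le1+2|t|$. Its first term contributes at most $C\delta$. Its second term contributes at most
$$Cn^{-1/2}\Big\{1+\int_1^\infty D(t)^{1/2}e^{-D(t)/4}\,\frac{dt}t\Big\}.\tag{3.2}$$

Differentiating (2.11),
$$t\frac{dD}{dt}=\sum_i\Big\{\frac{t^2\gamma_i^2}{2(1+t^2\gamma_i^2)}+\frac{\beta_it^2(1-\gamma_i^2/4)}{(1+t^2\gamma_i^2)^2}\Big\}.$$
Let $t\ge1$. If $t|\gamma_i|\ge1$ for some $i$, this is at least $\frac14$. Otherwise it is at least $\sum(\frac14t^2\gamma_i^2+\frac3{16}\beta_it^2)$, while $D\le\sum(\frac13t^2\gamma_i^2+\frac58\beta_it^2)$. In both cases
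$$t\,dD/dt\ge\tfrac14\min(1,D).$$
The integral in (3.2) is therefore at most
$$4\int_0^\infty \frac{D^{1/2}e^{-D/4}}{\min(1,D)}\,dD,$$
which is finite. Since $n^{-1/2}\le\delta$, this proves (3.1). ∎

### 3.B. Other loss functions

Consider any finite set of decisions, with losses in $[0,1]$. This includes rules with a doubt option and rules with unequal misclassification costs.

**Corollary.** *The minimum Bayes risk can be estimated simultaneously for all such problems and all priors.*

*(a) For $K=2$, the expected maximal error is at most $C(d/n)^{1/2}$.*

*(b) For every $K$ and $\eta>0$, it is at most $\eta$ once $n\ge C(K,\eta)\,d$.*

**Proof.** Let $\mathcal P$ be the image of the measure $\sum_kf_k\,dx$ under the map $x\mapsto w=(f_1,\dots,f_K)/\sum_kf_k$. The minimum Bayes risk is $\int\varphi\,d\mathcal P$, where $\varphi$ is a minimum of linear functions with coefficients in $[0,1]$.

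(a) As a function of $w_2$, $\varphi$ is concave with slopes in $[-1,1]$. Hence
$$\varphi=\varphi(0)w_1+\varphi(1)w_2+\int\min\{uw_1,(1-u)w_2\}\,\lambda(du),$$
for a measure $\lambda$ of mass at most 2. The risk is thus $\varphi(0)+\varphi(1)+\int\varepsilon(u,1-u)\,\lambda(du)$, and Theorem 1 applies.

(b) The measures on the simplex with $\int w_k\,d\mathcal P=1$ for all $k$ form a weakly compact set. On this set put $H_{\mathcal I}(s)=\int\prod_{k\in\mathcal I}w_k^{s_k}d\mathcal P$, and define the distance between two measures by
$$\sum_{|\mathcal I|\ge2}\int|H_{\mathcal I}-H_{\mathcal I}^\dagger|\,e^{-|t|}dt,$$
where $H_{\mathcal I}^\dagger$ belongs to the second measure. This distance is weakly continuous.

It also separates points. Indeed, $H_{\mathcal I}$ is the Fourier transform of the log-ratios of the coordinates in $\mathcal I$, under the measure $\prod_{k\in\mathcal I}w_k^{1/|\mathcal I|}d\mathcal P$. By descending induction on $|\mathcal I|$, these transforms determine $\mathcal P$ on every open face. The constraints then determine the masses at the vertices.

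By compactness, a small distance makes $\int\varphi\,d\mathcal P$ close uniformly over our equicontinuous family of functions $\varphi$. Choose $\hat{\mathcal P}$ to minimise the distance to the $\hat H_{\mathcal I}$, within $\delta$. By (2.4) its expected distance from $\mathcal P$ is at most $C\delta$. Markov's inequality finishes the proof. ∎

## 4. Lower bounds

In this section there are two equally likely classes, and $\varepsilon=\varepsilon(\frac12,\frac12)=\frac12(1-\mathrm{TV})$, where TV is the total variation distance between them.

**Theorem 2.** *(a) Every estimator $\bar\varepsilon$ satisfies*
$$\sup_\theta E|\bar\varepsilon-\varepsilon|\ge c\min\{1,(d/n)^{1/2}\}.$$

*(b) Let $n\ge d\ge2$ and $0<\Delta^2\le d/8$. There is a family of pairs of normal classes, each with Bayes error at most $\frac12e^{-c\Delta^2}$, such that every classifier trained on $n$ vectors per class has expected error at least*
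$$\tfrac12-C\Delta^2n^{1/2}/d$$
*for some member of the family.*

**Proof.** Let $n\ge d\ge2$. Put $p=2\lfloor d/2\rfloor$ and $b^2=\Delta^2/p\le\frac14$. Let $J$ be a $p\times p$ diagonal matrix with equally many entries $1$ and $-1$. Take
$$f_1=N_d(0,I),\qquad f_2=N_d(0,I+\Xi),$$
where $\Xi$ is $bOJO'$ padded with zeros, and $O$ is uniformly distributed on $SO(p)$.

Let $\mathsf P_n$ be the marginal distribution of $n$ vectors from class 2, and $\chi_n^2$ its chi-square divergence from $f_1^{\otimes n}$. Gaussian integration gives
$$1+\chi_n^2=E\det(I-\Xi\Xi_1)^{-n/2},$$
where $\Xi_1$ is an independent copy of $\Xi$. Expanding the logarithm shows that $-\log\det(I-\Xi\Xi_1)\le b^2\tau+pb^4$, where $\tau$ is distributed as $\operatorname{tr}(JOJO')$.

The variable $\tau$ has mean zero and is $2p^{1/2}$-Lipschitz in $O$, for the Frobenius norm. A centred $\ell$-Lipschitz function $\tau$ on $SO(p)$ satisfies $Ee^{\lambda\tau}\le\exp(C\lambda^2\ell^2/p)$; see Meckes (2019, Chapter 5). Hence
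$$\log(1+\chi_n^2)\le C(n^2b^4+npb^4)\le C\Delta^4n^2/d^2.\tag{4.1}$$

(a) Take $\Delta^2=cd/n$, with $c$ so small that $\chi_n^2\le\frac14$. Devroye, Mehrabian and Reddad (2018, Theorem 1.1) show that $\mathrm{TV}\ge\frac1{100}\min(1,\|\Xi\|_F)$, and here $\|\Xi\|_F=\Delta$. So $\varepsilon\le\frac12-\Delta/200$ throughout the family, whereas $\varepsilon=\frac12$ when $f_2=f_1$. The two distributions of the data are within total variation distance $\frac14$. Every estimator therefore has expected error at least $c\Delta$ under one of them.

For $n<d$ use monotonicity in $n$. For $d=1$, compare $f_2=f_1$ with a shift of the mean by $cn^{-1/2}$.

(b) Let $I_n$ be the Kullback–Leibler divergence of $\mathsf P_n$ from $f_1^{\otimes n}$. The increment $I_{n+1}-I_n$ is the expected divergence from $f_1$ of the predictive distribution, given $n$ vectors. It is nondecreasing in $n$, by exchangeability and convexity. Thus (4.1) gives
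$$I_{n+1}-I_n\le I_{2n}/n\le C\Delta^4n/d^2.$$

This increment is also the divergence of $\mathsf P_{n+1}$ from $\mathsf P_n\otimes f_1$. These are the joint distributions of the class 2 training set and the new vector, according as the new vector comes from class 2 or class 1. The class 1 training set carries no information. By Pinsker's inequality, the error averaged over the family is at least $\frac12-C\Delta^2n^{1/2}/d$.

Finally $\varepsilon\le\frac12H(\frac12,\frac12)\le\frac12e^{-cpb^2}$, by (2.11). ∎

**Remark 3.** Fix a small $\eta>0$, and take $n=Cd/\eta^2$ and $\Delta^2=C\log(1/\eta)$. As $d$ grows, the data report a Bayes error of order $\eta$, correctly. Yet for this family no classifier built from the same data does better than $\frac12-o(1)$ on average.

Part (a) also applies to Theorem 1 for $K\ge3$, by giving the other classes prior probability zero.

## 5. Predicting the effect of more training

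Take two equally likely classes. Suppose that a future training set has $m$ vectors from each, with means $\bar X_k$ and centred sum of squares matrices $S_k$. The *bias-corrected quadratic rule* assigns $x$ to the class minimising
$$(m-d-2)(x-\bar X_k)'S_k^{-1}(x-\bar X_k)+\log\det S_k .\tag{5.1}$$
This is the rule based on unbiased estimators of $\log f_k(x)$, mentioned by Hjort (1986, Section 4.3). Let $\varepsilon_m$ be its expected error rate.

### 5.A. A formula for the learning curve

Put $L=\log(f_1/f_2)$, and for $\sigma>0$ define
$$\varepsilon[\sigma]=\tfrac12\int\{f_1\Phi(-L/\sigma)+f_2\Phi(L/\sigma)\}\,dx .$$
This is the error rate of the optimal rule when normal noise with standard deviation $\sigma$ is added to $L$.

**Lemma 3.** *If $m\ge Cd$ and $\sigma_m=d/(m-d)^{1/2}$, then $|\varepsilon_m-\varepsilon[\sigma_m]|\le C(d/m)^{1/2}$ for all $\theta$.*

**Proof.** We first record an elementary bound. Let $N_1,N_2$ be independent standard normal variables, and $N=(N_1-N_2)/\sqrt2$. For real $u$ and $w\ge0$,
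$$\Pr\{|u+N|\le w(1+|N_1|+|N_2|)\}\le Cw/(1+|u|).\tag{5.2}$$
Conditioning on $N_1+N_2$ multiplies $w$ by a variable with finite mean, and reduces the claim to the event $|u+N|\le w(1+|N|)$. If $w\ge1$, this event implies $1+|u|\le3w(1+|N|)$, and Markov's inequality applies. If $w<1$, the part of the event where $j\le|N|<j+1$ has probability at most $Cw(j+2)e^{-j^2/2}$. That part is empty unless $1+|u|\le3(j+2)$. Summing over $j$ gives (5.2).

Now fix $x$, and put $q=m-d$ and
$$r_k=(x-\mu_k)'\Lambda_k(x-\mu_k),\qquad\tilde r_k=(x-\bar X_k)'\Lambda_k(x-\bar X_k).$$
Condition on $\bar X_k$, and apply Bartlett's decomposition with the last whitened axis along $x-\bar X_k$. Up to a constant common to both classes, (5.1) becomes
$$(q-2)\tilde r_k/U_k+\log U_k+\xi_k+\log\det\Sigma_k .$$
Here $U_k\sim\chi^2_q$, and $\xi_k$ is a centred sum of $d-1$ logarithms of independent chi-square variables, with variance at most $Cd/m$. The variables $\tilde r_k$, $U_k$ and $\xi_k$ are independent.

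By Stirling's formula, the density of $(q/2)^{1/2}\{1-(q-2)/U_k\}$ at $z$ is the standard normal density times $1+O\{(1+|z|^3)q^{-1/2}\}$, for $|z|\le q^{1/6}$. Outside an event of probability $Cq^{-1/2}$, we may therefore take
$$(q-2)/U_k=1-(2/q)^{1/2}N_k,\qquad|N_k|\le q^{1/2}/4,$$
with the $N_k$ independent of each other and of the $\tilde r_k$ and $\xi_k$.

Half the difference between the scores of class 2 and class 1 is then $L+\sigma_mN+\zeta$, where $|\zeta|\le w(1+|N_1|+|N_2|)$ and
$$w=C\sum_k\{|\tilde r_k-r_k|+|\xi_k|+(1+|r_k-d|)q^{-1/2}\}.$$
Since $E|\tilde r_k-r_k|\le2(r_k/m)^{1/2}+d/m$, we have
$$Ew\le Cm^{-1/2}(d^{1/2}+|r_1-d|+|r_2-d|).$$
By (5.2), the probability that $x$ is assigned to class 2 differs from $\Phi(-L/\sigma_m)$ by at most $Cm^{-1/2}+C\,Ew/(\sigma_m+|L|)$. Hence
$$|\varepsilon_m-\varepsilon[\sigma_m]|\le\frac C{m^{1/2}}\Big\{1+\int|f_1-f_2|\,\frac{d^{1/2}+|r_1-d|+|r_2-d|}{\sigma_m+|L|}\,dx\Big\}.$$

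By symmetry it suffices to bound the integral over $\{L>0\}$. There
$$\frac{|f_1-f_2|}{\sigma_m+L}\le\frac{2f_1}{1+L}.$$
Also $r_2=r_1+2L-\lambda$, where $\lambda=\log(\det\Sigma_2/\det\Sigma_1)$, and $r_1$ is $\chi_d^2$ under $f_1$. So the integral is at most
$$Cd^{1/2}+2|\lambda|\int_{L>0}\frac{f_1}{1+L}\,dx .\tag{5.3}$$

Let $D_0=-\log H(\frac12,\frac12)$. Markov's inequality gives $\int_{L\le D_0}f_1\le e^{-D_0/2}$, so the integral in (5.3) is at most $C/(1+D_0)$.

If $\lambda_i$ are the logarithms of the eigenvalues of $\Lambda_1\Sigma_2$, then (2.11) and convexity give
$$D_0\ge\tfrac12\sum_i\log\cosh(\lambda_i/2)\ge\tfrac d2\log\cosh\{\lambda/(2d)\}\ge c\min(\lambda^2/d,|\lambda|).$$
Thus $|\lambda|\le Cd^{1/2}(1+D_0)$, and (5.3) is at most $Cd^{1/2}$. ∎

### 5.B. The forecast

For $z=a+it$ with $a>0$, Fourier inversion gives
$$\Phi(-L/\sigma)=\frac1{2\pi}\int e^{-zL+\sigma^2z^2/2}z^{-1}dt.$$
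Choosing $a=1/\{2\max(1,\sigma)\}$, we obtain
$$\varepsilon[\sigma]=\frac1{4\pi}\int\{H(1-z,z)+H(z,1-z)\}\,\frac{e^{\sigma^2z^2/2}}z\,dt .\tag{5.4}$$
Let $\hat\varepsilon[\sigma]$ be the real part of (5.4) with $\hat H$ in place of $H$. It uses only the preliminary training set of size $n$.

**Theorem 3.** *For two equally likely normal classes with nonsingular covariance matrices, and $n\ge Cd$, the expected error rate $\varepsilon_m$ of the rule (5.1) satisfies*
$$\sup_{m\ge n}E\big|\hat\varepsilon[\sigma_m]-\varepsilon_m\big|\le C(d/n)^{1/2}.$$

**Proof.** By Lemma 3 it suffices to prove $E|\hat\varepsilon[\sigma]-\varepsilon[\sigma]|\le C\delta$ for every $\sigma>0$.

If $\sigma\ge1$, then $\kappa=|z|/a=2\sigma|z|$, and $|e^{\sigma^2z^2/2}|=e^{1/8-\sigma^2t^2/2}$. By (2.4) the expected error is at most
$$C\delta\sigma\int e^{-\sigma^2t^2/2}dt\le C\delta.$$

If $\sigma<1$, then $a=\frac12$ and $1-z=\bar z$. Substitute $-t$ for $t$ in the first term of (5.4). The two terms combine into $H(z,1-z)$ times
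$$2\operatorname{Re}\frac{e^{\sigma^2z^2/2}}z=e^{\sigma^2(1/4-t^2)/2}\,\frac{\cos(\sigma^2t/2)+2t\sin(\sigma^2t/2)}{\frac14+t^2}.$$
This is at most $C/(1+t^2)$ in modulus, uniformly in $\sigma<1$. Now apply (3.1). ∎

The rate cannot be improved, since $\varepsilon_m\to\varepsilon$ as $m\to\infty$, and Theorem 2(a) applies to the limit.

## 6. Concluding remarks

The questions treated here, and the choice of the affinity as the quantity to estimate, come from Hjort (1986, Sections 10.2 and 10.3). He gives approximate bias corrections for $\omega^2$, and its limit distribution in fixed dimension. When the parameters are known, computing the normal Bayes error by Fourier inversion goes back to Fukunaga and Krile (1969). Bhattacharyya, Feng and Srivastava (2025) give a polynomial-time approximation algorithm for the total variation distance in that case. The function $H$ is the Hellinger transform of Le Cam (1986) and Torgersen (1991), and the arguments of 3.B belong to their theory.

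The closest statistical predecessor is Kong and Valiant (2018). They showed that the accuracy of the best linear predictor can be estimated from fewer observations than are needed to learn it. For two arbitrary normal distributions, the only uniform guarantee of arbitrary additive accuracy that we know of comes from learning both densities. This takes $d^2/\eta^2$ observations, up to logarithmic factors; see Ashtiani et al. (2020).

Tests based on the Frobenius norm, such as that of Cai and Ma (2013), work with of order $d$ observations, and Theorem 2(a) is essentially their lower bound. That norm, however, determines the total variation distance only up to a constant factor. Theorem 1 shows that estimating the distance costs no more, in order, than testing whether it is zero. For general discrete distributions, by contrast, estimating the distance is almost as hard as learning the distributions (Valiant and Valiant, 2011).

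Koltchinskii and Zhilova (2021) treat functionals of a normal distribution that are smooth in operator norm. The Bayes error does not have this property uniformly in $d$. Couillet et al. (2019) estimate covariance distances after division by $d$, whereas error rates depend on the undivided distance.

The expectation of a sample determinant is due to Wilks (1932), and the expansion (2.2) to Hoeffding (1948). That determinants are affine in rank-one updates is also the basis of the mixed characteristic polynomials of Marcus, Spielman and Srivastava (2015). What appears to be new is the estimator (2.1), and the proof that it remains accurate up to frequencies of order $(n/d)^{1/2}$ for all covariance matrices.

Moran and Murphy (1979) studied unbiased estimation of the log odds. The $d^2/m$ scaling of the quadratic rule's learning curve is familiar from Fukunaga and Hayes (1989). High-dimensional limits and phase transitions are found in Yang and Cheng (2018) and Wang, Wu and Yao (2021). Lemma 3 supplies the uniformity in the parameters that a forecast needs.

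The constants in our bounds have not been optimised, and they grow rapidly with $K$. We do not know whether the logarithmic factors for $K\ge3$ are necessary. Theorem 3 covers neither more than two classes nor the uncorrected quadratic rule. None of the results says what the true error rates are when the classes are not normal.
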